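# Dynamic Unsupervised Feature Selection with Asymptotically Optimal Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Column subset selection (CSS) chooses a few features from which a data matrix can be reconstructed. We study how many features must be replaced when the matrix undergoes arbitrary rank-one updates, such as adding or removing an instance or a feature. Suppose that the error must always stay within a fixed factor $\rho>1$ of the best rank-$k$ error. We prove that, for large $k$, the threshold is $\log_\rho k$ new features per update on average. For every fixed $\gamma>0$, a deterministic polynomial-time algorithm achieves $(1+\gamma)\log_\rho k$ while keeping $O(k)$ features. If updates may depend on earlier selections, every algorithm keeping $\mathrm{poly}(k)$ features needs $(1-o(1))\log_\rho k$. For $\rho=1+\epsilon\le2$, a second deterministic algorithm keeps $O(k/\epsilon)$ features and changes $O(\epsilon^{-1}\log k)$ at every update. Finally, if the updates are fixed in advance and the error is measured in expectation, one swap per update maintains the optimal static factor $k+1$ with at most $k$ features. None of these upper bounds depends on the dimensions or the conditioning of the data.

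## Introduction

Selected features keep their meaning, and only they have to be measured once a model is deployed. Both benefits require the selection to be stable, because every new feature must be collected and the models that use it must be retrained. The data, however, keep changing. Instances arrive and expire, records are corrected, and features are introduced or withdrawn.

Feng, Qian, and Tang (2019) treated CSS as a trade-off between two objectives, the reconstruction error and the number of features. Their anytime algorithm POCSS moves between subsets by inserting and deleting a few columns. They evaluated it by the *error ratio*, which compares the reconstruction error with the best rank-$k$ error. On changing data, the number of such moves becomes a third objective, usually called *recourse*. We ask how many moves per update are needed to keep the error ratio small.

### Related Work

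For a fixed matrix, POCSS has guarantees on the captured norm, which depend on a submodularity ratio or a singular value (Feng, Qian, and Tang 2019). The best worst-case error ratios come from volume sampling. It attains $k+1$ with $k$ columns, which is optimal (Deshpande et al. 2006), and it can be derandomized (Deshpande and Rademacher 2010). With $r\ge k$ columns it attains $(r+1)/(r+1-k)$, and order $k/\epsilon$ columns are necessary for ratio $1+\epsilon$ (Guruswami and Sinop 2012). Rerunning these methods after an update may replace every feature.

The closest work is on consistent low-rank approximation (Woodruff and Zhou 2026). It treats row streams and rank-one updates, but maintains an arbitrary subspace and measures recourse by the squared distance between projections. This does not control the number of replaced features. Online and sliding-window algorithms (Bhaskara et al. 2019; Braverman et al. 2020) do select among the arriving vectors. They assume that a vector never changes after arrival, and their bounds depend on the numerical range of the input. Van den Brand, Kumar, and Zhang (2026) maintain an exact column basis. Changing budgets have been studied for Pareto optimization (Roostapour et al. 2019) and for determinantal sampling (Grigori and Xue 2026).

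Monotone couplings are known to exist for nested determinantal projections (Lyons 2003) and for consecutive sizes of a strongly Rayleigh measure (Borcea, Brändén, and Liggett 2009). Shah and Urschel (2026) used nested volume samples to show that good pivot orders exist. Our last result requires a comparison between fixed-size samples from two different matrices.

### Our Contribution

- For fixed $\rho>1$, we determine the optimal amortized recourse including its leading constant. It is $\log_\rho k$ asymptotically (Theorems 1 and 2). The algorithm is deterministic and keeps $O(k)$ columns. The lower bound uses adaptive updates and allows $\mathrm{poly}(k)$ columns and unlimited time.
- We obtain ratio $1+\epsilon$ deterministically with $O(k/\epsilon)$ columns and worst-case recourse $O(\epsilon^{-1}\log k)$ (Theorem 3). This order of recourse is optimal for $1/k\le\epsilon\le1$.
- For updates fixed in advance, we maintain an exact volume sample with one swap per update (Theorem 4). The static guarantees then hold in expectation without loss.

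We next define the problem, and then give the algorithms and their analysis. Proofs of the lemmas are in the Appendix.

## Dynamic Unsupervised Feature Selection

For $A\in\mathbb R^{m\times n}$ and $S\subseteq[n]=\{1,\dots,n\}$, we use the following notation.

- $A_S$: the columns of $A$ indexed by $S$; $A_{:i}$: the $i$-th column.
- $E=A-A_SA_S^+A$: the residual; $R=E^TE$: its Gram matrix.
- $f(S)=\|E\|_F^2=\operatorname{tr}R$: the reconstruction error, which cannot increase when $S$ grows.
- $\tau_k(A)$: the minimum of $\|A-X\|_F^2$ over all $X$ of rank at most $k$.
- $\mu_1\ge\mu_2\ge\cdots$: the eigenvalues of a positive semidefinite matrix.
- $e_j$: the $j$-th elementary symmetric polynomial of a vector, or of the eigenvalues of a matrix.

**Definition 1** (Dynamic CSS)**.** *Matrices $A^{(0)},A^{(1)},\dots$ arrive one at a time, with $\operatorname{rank}(A^{(t)}-A^{(t-1)})\le1$. On seeing $A^{(t)}$, an algorithm outputs $S_t\subseteq[n]$. It has ratio $\rho$ if the error of $S_t$ on $A^{(t)}$ is at most $\rho\,\tau_k(A^{(t)})$ for every $t$. Its recourse at time $t\ge1$ is $|S_t\setminus S_{t-1}|$. Its amortized recourse is the limit superior of the average recourse per update, for the worst sequence.*

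Rewriting one row or one column is a rank-one update. Absent instances and features are represented by zero rows and columns. Updates may have any magnitude.

Since $j$ updates add up to a matrix of rank at most $j$, we have
$$\tau_{k+j}(A^{(t)})\le\tau_k(A^{(t')})\qquad\text{for }t\le t'\le t+j.\tag{1}$$

For $K\succeq0$ and $j\le\operatorname{rank}K$, *volume sampling* $\mathcal V(K,j)$ gives each $j$-set $S$ probability $\det(K_{S,S})/e_j(K)$. We use the following known result.

**Lemma 1** (Deshpande and Rademacher 2010; Guruswami and Sinop 2012)**.** *Let $K=A^TA$ and $k\le j\le\operatorname{rank}A$. For $S\sim\mathcal V(K,j)$,*
$$\mathbb E f(S)=(j+1)\frac{e_{j+1}(K)}{e_j(K)}\le\frac{j+1}{j+1-k}\,\tau_k(A).$$
*The method of conditional expectations finds, in deterministic polynomial time, a $j$-set whose error is at most this expectation.*

We call this procedure $\mathrm{Static}(A,j)$. If $j>\operatorname{rank}A$, it returns a column basis.

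## The Proposed Approach

One update can increase $f$ by an arbitrary amount, so we guide the search by smoothed objectives. For $\lambda>0$, let
$$P_\lambda=R(R+\lambda I)^{-1},\qquad d_\lambda=\operatorname{tr}P_\lambda,\qquad g_\lambda=\lambda d_\lambda,\qquad D_\lambda=\det(I+R/\lambda).$$
These are functions of $S$ and the current matrix. They satisfy $g_\lambda\le f$ and $1\le D_\lambda\le e^{f/\lambda}$. The diagonal entries of $P_\lambda$ are the ridge leverage scores (Alaoui and Mahoney 2015) of the residual. A determinant potential was used for online row sampling by Cohen, Musco, and Pachocki (2016).

### Recursive Relations

The next two lemmas describe the effects of an insertion and of an update. The third turns a bound on $g_\lambda$ into a bound on $f$. Our deterministic algorithms grow a set only by columns with $R_{ii}>0$.

**Lemma 2.** *Inserting a column $i$ with $R_{ii}>0$ lowers the rank of $R$ by one, multiplies $D_\lambda$ by $\lambda(P_\lambda)_{ii}/R_{ii}$, and decreases $d_\lambda$ by $(P_\lambda^2)_{ii}/(P_\lambda)_{ii}\in[0,1]$. If $f>0$, some insertion multiplies $D_\lambda$ by at most $g_\lambda/f$.*

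**Lemma 3.** *Fix $S$, and let primes denote values after a rank-one update. Then $\mu_{j+1}(R')\le\mu_j(R)$ for all $j$. Consequently, $d'_\lambda\le d_\lambda+1$ and $D'_\lambda\le(1+f'/\lambda)D_\lambda$.*

**Lemma 4.** *The set $F=\mathrm{Static}(E,\lfloor d_\lambda\rfloor+1)$ satisfies $f(S\cup F)\le g_\lambda(S)+2\lambda$.*

### Deterministic Repair

Algorithm 1 works in phases of $T\le k$ time steps. It starts from a set that is good for rank $2k$ and repairs it greedily with respect to $D_\lambda$.

**Algorithm 1** Amortized Repair (one phase)

**Parameters**: $T\le k$, and $\delta>0$ with $1/\delta$ an integer and $(1+\delta)^2<\rho$

1. Let $S=\mathrm{Static}(A,2k(1+1/\delta))$, $\beta=f(S)$ and $\lambda=\delta\beta/T$. Output $S$.
2. After each of the next $T-1$ updates:
   - (a) If $f(S)>0$, insert the column minimizing $D_\lambda$.
   - (b) While $f(S)>\rho\beta/(1+\delta)$, insert the column minimizing $D_\lambda$.
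   - (c) Output $S$.
3. At the next update, start a new phase.

To bound the recourse at every update, Algorithm 2 controls $g_\lambda$ at about $\log k$ scales at once. It uses barriers in the spirit of Batson, Spielman, and Srivastava (2012). Let $\psi$ be the convex function that vanishes on $(-\infty,0]$ and linearly interpolates $\psi(j)=2^j-1$ at the integers $j\ge0$.

**Algorithm 2** Multiscale Repair (at most $2k$ updates)

**Parameters**: $h=\lceil\log_2k\rceil$, $M=\lceil2(4h+5)/\epsilon\rceil$ and $b=3k+\lceil9k/\epsilon\rceil$

1. Let $S=\mathrm{Static}(A,b)$ and $\beta=f(S)$. Output $S$.
2. For $0\le s\le h$, let $\lambda_s=2^{-s}\beta/M$ and $\theta_s=\beta+4(h-s)\lambda_0$. Define
$$z_s=\frac{g_{\lambda_s}-\theta_s}{\lambda_s},\qquad\Psi=\sum_{s=0}^{h-1}2^{-s}\psi(z_s).$$
3. After each update:
   - (a) While $\Psi>1$, insert into $S$ the column minimizing $\Psi$.
   - (b) Compute $F$ by Lemma 4 with $\lambda=\lambda_0$, and output $S\cup F$. The set $F$ is temporary and is not added to $S$.

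If $\beta=0$, both algorithms use a simpler repair. By Lemma 3, each update leaves a residual of rank at most one, and a single insertion removes it. We may therefore assume $\beta>0$ in the analysis. All quantities are rational for rational input, and both algorithms take polynomial time per update.

### Randomized Repair

Algorithm 3 converts a sample from one distribution on subsets into a sample from another. A *pinning* specifies, for some indices, whether they belong to the subset. Write $\mathcal P\trianglelefteq\mathcal Q$ if $\mathcal P(i\in S\mid\pi)\le\mathcal Q(i\in S\mid\pi)$ for every $i$ and every pinning $\pi$ that has positive probability under both.

**Algorithm 3** $\mathrm{Transport}(S,\mathcal P,\mathcal Q)$

1. Let $\pi$ be the empty pinning.
2. Compute the inclusion probabilities $p_i$ and $q_i$ under $\mathcal P$ and $\mathcal Q$ given $\pi$. Let $H=\{i:0<q_i<1\}$.
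3. If $H=\emptyset$, return $\{i:q_i=1\}$.
4. If some $i\in H$ has $p_i=q_i$, choose the first one. Otherwise draw $i\in H$ with probability proportional to $q_i(1-q_i)/|q_i-p_i|$.
5. Add to $\pi$ whether $i\in S$, and go to line 2.

The procedure is modeled on the induction of Feder and Mihail (1992) and on the martingale view of pinning (Chen and Eldan 2022).

**Lemma 5.** *Suppose that all sets in the support of $\mathcal Q$ have equal size, and let $S\sim\mathcal P$. If $\mathcal P\trianglelefteq\mathcal Q$, the output has law $\mathcal Q$ and contains $S$. If $\mathcal Q\trianglelefteq\mathcal P$, it has law $\mathcal Q$ and is contained in $S$.*

## Theoretical Analysis

We first analyze Algorithm 1. An update raises $\ln D_\lambda$ by about $\ln k$, and each insertion in line 2(b) lowers it by about $\ln\rho$.

**Theorem 1.** *Fix $\rho>1$ and $\gamma>0$. For all sufficiently large $k$, Algorithm 1 with suitable parameters has ratio $\rho$, keeps $O_{\rho,\gamma}(k)$ columns, and has amortized recourse at most $(1+\gamma)\log_\rho k$.*

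*Proof.* By Lemma 1 and Eq. (1), $\beta\le(1+\delta)\tau_k(A)$ for every matrix $A$ of the phase. Hence every output has ratio $\rho$.

Initially $g_\lambda\le\beta$. Insertions do not increase $g_\lambda$, and an update adds at most $\lambda$. Thus $g_\lambda\le(1+\delta)\beta$ throughout the phase.

Consider an update followed by line 2(a), and evaluate $f$ and $g_\lambda$ between the two. If $f=0$, then $D_\lambda=1$. Otherwise, by Lemmas 2 and 3, the two steps together multiply $D_\lambda$ by at most
$$\Big(1+\frac f\lambda\Big)\frac{g_\lambda}f\le1+\frac{g_\lambda}\lambda\le1+T\Big(1+\frac1\delta\Big)\le\frac{3k}\delta.$$
This bound does not depend on the magnitude of the update.

Each insertion in line 2(b) multiplies $D_\lambda$ by at most $g_\lambda/f\le1/\rho'$, where $\rho'=\rho/(1+\delta)^2$. The potential starts at no more than $e^{\beta/\lambda}=e^{T/\delta}$ and is always at least 1. So line 2 makes at most $Tc_0$ insertions in a phase, where
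$$c_0=1+\frac{\ln(3k/\delta)+1/\delta}{\ln\rho'}.$$

Line 1 selects at most $4k/\delta$ columns. Take $T=\lceil k/(\delta^2\ln k)\rceil$, which is at most $k$ for large $k$. The set then has size at most $4k/\delta+Tc_0=O_{\rho,\delta}(k)$, and the amortized recourse is at most
$$c_0+\frac{4k}{\delta T}\le\Big(\frac1{\ln\rho'}+4\delta\Big)\ln k+O_{\rho,\delta}(1).$$
Choosing $\delta$ small in terms of $\rho$ and $\gamma$ completes the proof. □

We now show that this rate cannot be improved. The adversary repeatedly erases, from the selected features, the instance about which they carry the most information.

We describe this by a game with vectors $w_1,\dots,w_n\in\mathbb R^k$ and a parameter $\eta>0$. The state is a $k\times k$ matrix $J$, initially $\eta^{-1}I$, and we write $C=J^{-1}$. There are two kinds of moves.

- *Add $j$*, allowed once for each $j\in[n]$, adds $w_jw_j^T$ to $J$.
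- *Reset $a$*, for $a\in[k]$, replaces row and column $a$ of $J$ by those of $\eta^{-1}I$.

Both moves preserve $J\succeq\eta^{-1}I$.

**Lemma 6.** *Let $n\ge k$, $\eta>0$ and $0<\delta<1$. There exist $w_1,\dots,w_n\in\{\pm1\}^k$ such that $\sum_jw_jw_j^T\succeq(n-2k\sqrt n)I$ and every legal sequence of $\ell$ moves satisfies*
$$\sum_{\text{adds}}w_j^TCw_j\le\frac1{1-\delta}\sum_{\text{adds}}\operatorname{tr}C+\frac{2\eta\ln(6n)}\delta\,\ell,\tag{2}$$
*where $C$ is evaluated just before each add.*

**Theorem 2.** *Fix an integer $q\ge1$, and let $1+1/k\le\rho\le k$. Every algorithm with ratio $\rho$ that keeps at most $k^q$ columns has amortized recourse at least $(1-o(1))\log_\rho k$ as $k\to\infty$, uniformly in $\rho$. This holds for matrices of size polynomial in $k$ and updates that change one row. It also holds for randomized algorithms that always meet the ratio, if updates may depend on earlier outputs.*

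*Proof.* Let
$$\epsilon=\rho-1,\quad\eta=\epsilon/\ln^2k,\quad\delta=(\ln k)^{-1/2},\quad T=k^{q+2},\quad n=k^{q+7}.$$
Take $W=[w_1,\dots,w_n]$ from Lemma 6. The data matrix is
$$A=\begin{bmatrix}I_n\\ \sqrt\eta\,V\end{bmatrix},\qquad V\in\mathbb R^{k\times n},$$
so that $\tau_k(A)\le n$ at all times.

The adversary plays in rounds, each beginning with $V=W$. Let $U$ be the set of columns held at some time in the current round, and let $J=\eta^{-1}I+V_UV_U^T$. In each of $T$ updates, the adversary chooses $a$ minimizing $C_{aa}$ and sets $V_{aj}=0$ for all $j\in U$. It then restores $V=W$ by $k$ further updates. Up to the restoration, the updates are resets and the entries of columns into $U$ are adds.

Let $N$ count the columns that enter $U$ in response to the $T$ resets. A round has $(1+o(1))T$ updates and recourse at least $N$. It therefore suffices to prove $N\ge(1-o(1))T\log_\rho k$. Since $\log_\rho k\le k^2$, we may assume $N\le k^2T$, and hence $|U|\le2k^{q+4}$.

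For $j\notin U$, the squared distance from $A_{:j}$ to the span of $A_U$ is
$$\min_x\big(1+\|x\|^2+\eta\|w_j-V_Ux\|^2\big)=1+w_j^TCw_j.$$
Moreover, $\sum_{j\notin U}w_jw_j^T\succeq(n-2k\sqrt n-k|U|)I\succeq(1-4/k^2)nI$. Just before each reset, the output $S$ lies in $U$, so
$$\rho n\ge f(S)\ge f(U)\ge(1-4/k^2)\,n\,(1+\operatorname{tr}C).$$
As $\rho\le(k+1)\epsilon$, it follows that $\operatorname{tr}C\le(1+o(1))\epsilon$.

Let $J_{-a}$ be $J$ without row and column $a$. Since $\det J_{-a}=C_{aa}\det J$, a reset multiplies $\det J$ by
$$\frac{C_{aa}}\eta\le\frac{\operatorname{tr}C}{k\eta}\le(1+o(1))\frac{\ln^2k}k.\tag{3}$$
Since $(J_{-a})^{-1}\preceq C_{-a}$, it raises $\operatorname{tr}C$ by at most $\eta=o(\epsilon)$. Adds only decrease $\operatorname{tr}C$. Thus $\operatorname{tr}C\le(1+o(1))\epsilon$ before each of the $N$ adds.

Let $x_1,\dots,x_N$ be the values of $w_j^TCw_j$ at these adds. The columns held at the start of the round account for at most $k^q$ other adds, each with $\operatorname{tr}C\le k\eta$. There are at most $N+2T$ moves in all, and $2\eta\ln(6n)/\delta=o(\epsilon)$. Hence Eq. (2) gives
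$$\sum_ix_i\le\epsilon N+o(\epsilon)(N+T).$$
The $i$-th of these adds multiplies $\det J$ by $1+x_i$. Using $\ln(1+x)\le\ln\rho+(x-\epsilon)/\rho$ and $\epsilon/\rho\le\min\{1,\ln\rho\}$, we obtain
$$\sum_i\ln(1+x_i)\le(1+o(1))N\ln\rho+o(T).\tag{4}$$

Before the first reset, Hadamard's inequality gives $\ln\det(\eta J)\le k\ln(1+\eta k^q)=o(T)$. This quantity is never negative. Combining Eqs. (3) and (4),
$$0\le o(T)+(1+o(1))N\ln\rho-(1-o(1))T\ln k,$$
which is the required bound. □

Theorem 2 makes no assumption about how subsets are found. In particular, it applies to any way of rerunning or warm-starting Pareto optimization that meets the ratio and size requirements. For $\rho=1+\epsilon$ with $1/k\le\epsilon\le1$, it gives $\Omega(\epsilon^{-1}\log k)$. We now attain this order at every update.

**Theorem 3.** *For $k\ge2$ and $0<\epsilon\le1$, there is a deterministic polynomial-time algorithm with ratio $1+\epsilon$ that keeps $O(k/\epsilon)$ columns, and inserts and deletes $O(\epsilon^{-1}\log k)$ columns at each update. The constants are absolute.*

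*Proof.* We first analyze one run of Algorithm 2. Write $g_s$ and $P_s$ for the quantities at scale $\lambda_s$. Initially $g_s\le\beta\le\theta_s$, so $\Psi=0$.

Suppose that $\Psi\le1$ before an update. By Lemma 3, each $z_s$ grows by at most 1. Since $\psi(z+1)\le2\psi(z)+1$, we have $\Psi\le4$ after the update. This remains true during line 3(a), because insertions do not increase any $z_s$.

For $s<h$, the bound $\Psi\le4$ implies $z_s\le s+3$, and $(s+3)\lambda_s\le3\lambda_0$. For $s=h$, Lemmas 2 and 3 give $g_h\le\beta+2k\lambda_h\le\theta_h+2\lambda_0$. Therefore
$$g_s\le\theta_s+3\lambda_0\quad(0\le s\le h),\qquad g_0\le(M+4h+3)\lambda_0\le2M\lambda_0.\tag{5}$$
In particular, $z_s>0$ with $s<h$ implies $g_s-g_{s+1}\ge\lambda_0$.

We show that one random insertion makes progress at all such scales simultaneously. Draw $i$ with probability $\lambda_0(P_0)_{ii}/g_0$, and let $\Delta_s\in[0,1]$ be the resulting decrease in $z_s$. Since $\lambda_0P_0\succeq\lambda_sP_s$, Lemma 2 yields $\mathbb E\Delta_s\ge\lambda_s\operatorname{tr}(P_s^2)/g_0$. Summing over the eigenvalues of $R$,
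$$g_s-g_{s+1}=\sum_a\frac{\lambda_s\mu_a^2}{(\lambda_s+\mu_a)(\lambda_s+2\mu_a)}\le\lambda_s\operatorname{tr}(P_s^2).$$
Thus $\mathbb E\Delta_s\ge1/(2M)$ whenever $s<h$ and $z_s>0$.

Convexity and $\psi(z-1)\le\psi(z)/2$ give $\psi(z-\Delta)\le(1-\Delta/2)\psi(z)$ for $\Delta\in[0,1]$. So the best insertion multiplies $\Psi$ by at most $1-1/(4M)$. As $4e^{-3/2}<1$, line 3(a) restores $\Psi\le1$ within $6M$ insertions.

By Lemma 4 and Eq. (5), $|F|\le2M$ and
$$f(S\cup F)\le\beta+(4h+5)\lambda_0\le(1+\epsilon/2)\beta.$$
Lemma 1 and Eq. (1) give $\beta\le(1+\epsilon/3)\tau_k(A)$ throughout the run. Its outputs therefore have ratio $1+\epsilon$.

It remains to overlap the runs, as in global rebuilding (Overmars 1983). Let $T=\lceil k/h\rceil$, and start a run at each multiple of $T$. A run of age $a$ contributes columns as follows.

- For $a<T$, it contributes up to $a(\lceil b/T\rceil+6M)$ columns of its set $S$, in order of insertion. At age $T$ this allowance covers all of $S$.
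- For $T\le a<2T$, it contributes its whole output $S\cup F$. The first run does so from age 0.
- At age $2T$ it stops, and it withdraws its columns evenly over the next $T$ steps.

We output the union of the contributions. It always contains the whole output of some run, so it has ratio $1+\epsilon$. At most three runs contribute at a time, each at most $b+12MT+2M=O(k/\epsilon)$ columns. Each contribution changes by $O(b/T+M)=O(\epsilon^{-1}\log k)$ columns per update. □

Finally, we consider updates that do not depend on the random choices of the algorithm. The main step is to compare volume sampling across a rank-one change.

**Lemma 7.** *Let $K\succeq0$, $L=K+yy^T$, $p\le\operatorname{rank}K$ and $\ell\le\operatorname{rank}L$. If $\ell=p+1$ or $\ell=\operatorname{rank}L$, then $\mathcal V(K,p)\trianglelefteq\mathcal V(L,\ell)$.*

**Theorem 4.** *Fix a budget $r$. There is a randomized algorithm, taking expected polynomial time per update, that inserts at most one column and deletes at most one column at each update. For every update sequence fixed in advance, $S_t$ is an exact volume sample of $\min\{r,\operatorname{rank}A^{(t)}\}$ columns of $A^{(t)}$. Hence, for all $t$ and all $k\le r$,*
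$$\mathbb E f(S_t)\le\frac{r+1}{r+1-k}\,\tau_k(A^{(t)}).$$

*Proof.* Draw $S_0$ by volume sampling. Consider an update $A'=A+uv^T$ with $\|u\|=1$. Let $K=A^TA$, $K'=A'^TA'$, $x=A^Tu$ and $y=A'^Tu$. Since $(I-uu^T)A=(I-uu^T)A'$, we have
$$L:=K+yy^T=K'+xx^T.$$
Put $p=\min\{r,\operatorname{rank}K\}$, $p'=\min\{r,\operatorname{rank}K'\}$ and $\ell=\min\{r+1,\operatorname{rank}L\}$. Then $\ell\le p+1$, and either equality holds or $\ell=\operatorname{rank}L$. The same is true of $p'$.

By Lemmas 5 and 7, transporting from $\mathcal V(K,p)$ to $\mathcal V(L,\ell)$ inserts at most one column and deletes none. Transporting onward to $\mathcal V(K',p')$ deletes at most one and inserts none. Induction on $t$ gives the law of $S_t$, and Lemma 1 gives the error bound.

Each transport pins at most $n$ indices. The required probabilities are obtained from characteristic polynomials of Schur complements, and they are rational for rational input. □

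## Conclusion

We have determined the asymptotic cost of keeping a feature subset accurate under rank-one updates. When a fixed ratio $\rho$ must always hold against adaptive updates, the amortized cost is $\log_\rho k$ new features per update, and the same order is achievable at every update. When the updates are fixed in advance and the guarantee is in expectation, one swap suffices. The leading constant for worst-case recourse remains open. Our analysis assumes exact arithmetic, and we have not optimized the running times or evaluated the algorithms empirically.

## Appendix

**Proof of Lemma 2.** The insertion replaces $R$ by $R-xx^T$, where $x=R_{:i}/\sqrt{R_{ii}}$ (Farahat, Ghodsi, and Kamel 2011). This is a Schur complement, so the rank drops by one. Write $P=P_\lambda$ and $N=(R+\lambda I)^{-1}$, so that $P=I-\lambda N$. Since $R-RNR=\lambda P$,
$$1-x^TNx=\lambda P_{ii}/R_{ii}.$$
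The matrix determinant lemma gives the claim on $D_\lambda$. The Sherman–Morrison formula shows that $P$ becomes $P-P_{:i}P_{:i}^T/P_{ii}$. Taking traces and using $0\preceq P^2\preceq P$ gives the claim on $d_\lambda$. Finally, $P_{ii}=0$ exactly when $R_{ii}=0$, and the average of $\lambda P_{ii}/R_{ii}$ with weights $R_{ii}/f$ is $g_\lambda/f$. □

**Proof of Lemma 3.** Let $A'=A+uv^T$ and $X=A_S^+A$. Then $A'-A'_SX=E+uw^T$, where $w^T=v^T-v_S^TX$. Hence $E'=(I-A'_S(A'_S)^+)(E+uw^T)$. A projection does not increase singular values, so Weyl's inequality gives $\mu_{j+1}(R')\le\mu_j(R)$. The remaining eigenvalue $\mu_1(R')\le f'$ contributes at most 1 to $d'_\lambda$, and a factor of at most $1+f'/\lambda$ to $D'_\lambda$. □

Below, $\mu_{-a}$ is the vector $\mu$ without entry $a$. We use the identity $e_j(\mu)=e_j(\mu_{-a})+\mu_ae_{j-1}(\mu_{-a})$ and Newton's inequality $e_{j-1}e_{j+1}\le e_j^2$ for nonnegative vectors.

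**Proof of Lemma 4.** The argument is a form of Darroch's (1964) rule. Let $j=\lfloor d_\lambda\rfloor+1$, and let $\mu$ be the spectrum of $R$. The value $f(S\cup F)$ equals the error of $F$ on $E$, which is zero if $\operatorname{rank}R\le j$. Otherwise, let $\phi=e_{j+1}(\mu)/e_j(\mu)>0$. Expanding in $\mu_a$ and applying Newton's inequality to $\mu_{-a}$ gives $\phi\,e_{j-1}(\mu_{-a})\le e_j(\mu_{-a})$. Therefore
$$j=\sum_a\frac{\mu_ae_{j-1}(\mu_{-a})}{e_j(\mu)}\le\sum_a\frac{\mu_a}{\mu_a+\phi}=d_\phi.$$
Since $j>d_\lambda$, we get $\phi<\lambda$. By Lemma 1, the error is at most $(j+1)\phi\le g_\lambda+2\lambda$. □

**Proof of Lemma 5.** The pinning keeps positive probability under $\mathcal P$ because $S$ satisfies it. It does so under $\mathcal Q$ because only indices in $H$ are pinned. We show that if $S\sim\mathcal P(\cdot\mid\pi)$ at line 2, then the output has law $\mathcal Q(\cdot\mid\pi)$. We use induction on the number of unpinned indices. The claim is immediate when $H=\emptyset$.

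Otherwise, suppose that $i$ is chosen. By induction, the output law is the mixture, with weights $p_i$ and $1-p_i$, of $\mathcal Q(\cdot\mid\pi)$ conditioned on containing and on omitting $i$. At a set with indicator vector $\xi$, its density with respect to $\mathcal Q(\cdot\mid\pi)$ is
$$\frac{p_i\xi_i}{q_i}+\frac{(1-p_i)(1-\xi_i)}{1-q_i}=1+\frac{(p_i-q_i)(\xi_i-q_i)}{q_i(1-q_i)}.$$
This is 1 if $p_i=q_i$. In the other case of line 4, the differences $p_i-q_i$ have a common sign on $H$. Averaging over $i$ then gives $1\pm Z^{-1}\sum_{i\in H}(\xi_i-q_i)$, where $Z$ is the normalizing constant. The sum vanishes, because the size of the set is fixed and $\xi_i=q_i$ outside $H$.

At termination, every $q_i$ is 0 or 1. If $\mathcal P\trianglelefteq\mathcal Q$ and $i\in S$, then $q_i\ge p_i>0$, so $i$ is returned. If $\mathcal Q\trianglelefteq\mathcal P$ and $i\notin S$, then $q_i\le p_i<1$, so $i$ is not returned. □

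**Proof of Lemma 6.** Choose all signs independently and uniformly. Since $\mathbb E\|\sum_jw_jw_j^T-nI\|_F^2\le k^2n$, the first property fails with probability at most $1/4$.

Let $\alpha=\delta/(2\eta)$, let $0\preceq C\preceq\eta I$ be fixed, and let $\zeta$ be a standard Gaussian vector. Gaussian linearization, as in Hsu, Kakade, and Zhang (2012), gives
$$\mathbb E e^{\alpha w^TCw}=\mathbb E e^{\sqrt{2\alpha}\,\zeta^TC^{1/2}w}\le\mathbb E e^{\alpha\zeta^TC\zeta}=\det(I-2\alpha C)^{-1/2}\le e^{\alpha\operatorname{tr}C/(1-\delta)}.$$
Fix a legal sequence of $\ell$ moves. Each added vector is independent of the earlier ones, which determine the current $C$. Successive conditioning gives
$$\mathbb E\exp\Big(\alpha\sum_{\text{adds}}\Big(w_j^TCw_j-\frac{\operatorname{tr}C}{1-\delta}\Big)\Big)\le1.$$
By Markov's inequality, Eq. (2) fails for this sequence with probability at most $(6n)^{-\ell}$. There are at most $(2n)^\ell$ sequences of length $\ell$. The total failure probability is thus at most $1/4+\sum_{\ell\ge1}3^{-\ell}<1$. □

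**Proof of Lemma 7.** We first check that a pinning of positive probability preserves the hypotheses. Excluding $i$ replaces $K$ and $L$ by their principal submatrices $K_{-i}$ and $L_{-i}$, whose ranks are still at least $p$ and $\ell$. Including $i$ replaces them by their Schur complements, and lowers $p$, $\ell$ and both ranks by one. The Schur complements differ by $(K_{ii}/L_{ii})\tilde y\tilde y^T$, where $\tilde y=y-y_iK_{:i}/K_{ii}$. It therefore suffices to compare the unconditional probabilities of omitting $i$, that is, to prove
$$\frac{e_\ell(L_{-i})}{e_\ell(L)}\le\frac{e_p(K_{-i})}{e_p(K)}.\tag{6}$$

Let $x$ be the $i$-th unit vector, $N=(I+zK)^{-1}$ and $\chi=\det(I+zK)$. Cramer's rule and the rank-one update formulas give
$$\det(I+zK_{-i})=\chi\,x^TNx,\qquad\det(I+zL)=\chi\,(1+z\,y^TNy),$$
$$\det(I+zL_{-i})=\chi\big[x^TNx+z\big((x^TNx)(y^TNy)-(x^TNy)^2\big)\big].$$
Express $x$ and $y$ in an orthonormal eigenbasis of $K$, with eigenvalues $\mu$. Put $h_a=e_p(\mu_{-a})$ and $\omega_{ab}=x_ay_b-x_by_a$. Lagrange's identity and a comparison of coefficients yield
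$$e_p(K_{-i})=\sum_ax_a^2h_a,\qquad e_{p+1}(L)=e_{p+1}(\mu)+\sum_ay_a^2h_a,$$
$$e_{p+1}(L_{-i})=\sum_ax_a^2e_{p+1}(\mu_{-a})+\sum_{a<b}\omega_{ab}^2e_p(\mu_{-a,-b}).$$

Suppose that $\ell=p+1$. Newton's inequality, applied to $\mu_{-a}$ and to $\mu_{-a,-b}$, gives
$$e_{p+1}(\mu)h_a-e_p(\mu)e_{p+1}(\mu_{-a})=\mu_a\,(e_p^2-e_{p-1}e_{p+1})(\mu_{-a})\ge0,$$
$$h_ah_b-e_p(\mu)e_p(\mu_{-a,-b})=\mu_a\mu_b\,(e_{p-1}^2-e_{p-2}e_p)(\mu_{-a,-b})\ge0,$$
where $e_j=0$ for $j<0$. Using Lagrange's identity once more,
$$\begin{aligned}e_p(K)e_{p+1}(L_{-i})&\le e_{p+1}(\mu)\sum_ax_a^2h_a+\sum_{a<b}\omega_{ab}^2h_ah_b\\&\le\Big(\sum_ax_a^2h_a\Big)\Big(e_{p+1}(\mu)+\sum_ay_a^2h_a\Big)=e_p(K_{-i})e_{p+1}(L).\end{aligned}$$
This is Eq. (6).

Suppose instead that $\ell=\operatorname{rank}L$. Since $h_a=e_p(\mu)$ when $\mu_a=0$, the right side of Eq. (6) is at least the squared length of the projection of $x$ onto $\ker K$. The same formula applied to $L$ shows that the left side equals the squared length of its projection onto $\ker L$. As $\ker L\subseteq\ker K$, Eq. (6) follows. □
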